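# On where the first-order matrix exponential derivative points, with application to estimating a rate matrix from one birth–death tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A popular shortcut in phylogenetics replaces the derivative of $e^{t\mathbf Q}$ in a direction $\mathbf J$ by $te^{t\mathbf Q}\mathbf J$. Earlier work bounds its error. We ask instead where the resulting gradient leads when it is used for estimation. We assume a known tree and a correctly specified Markov chain with positive rates. Keep only the terminal branches and omit the factor $t$. The mean of this *tip gradient* in the direction of the true rate matrix is exactly the upper bound in Yau's relative entropy inequality. Consequently, averaged over Kingman's coalescent with at least three tips and a stationary root, it points toward the truth from every other positive rate matrix, for any number of states. Neither the usual approximation nor the exact gradient has this property. For a single branch of random length, we characterize the weights that can replace $t$. In that setting we also give examples where ascent along the mean exact gradient diverges, while the reweighted approximation converges from every start. Finally, for one character observed on all living lineages of one supercritical birth–death tree, small-step ascent along the tip gradient estimates the whole rate matrix consistently from any fixed start.

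**Significance.** An approximate gradient is usually judged by its distance from the exact one. We show that the first-order matrix exponential derivative, once reweighted, has a global property that the exact derivative lacks. For standard models of trees with contemporaneous tips, this gives an estimator of an unstructured positive rate matrix that needs no good initial guess.

---

Discrete phylogeography estimates rates of movement between $d$ regions from the locations of the tips of a phylogeny. Location evolves along each branch as a continuous-time Markov chain (CTMC) with rate matrix $\mathbf Q=(q_{ij})$, so a branch of length $t$ has transition matrix $\mathbf P_t=e^{t\mathbf Q}$. Flexible models give every $\log q_{ij}$ its own parameter and are fitted by gradient methods.

Magee et al. [1] made such models practical with the approximation

$$\nabla_{\mathbf J}e^{t\mathbf Q}=\int_0^t e^{(t-s)\mathbf Q}\mathbf Je^{s\mathbf Q}\,ds\;\approx\; te^{t\mathbf Q}\mathbf J, \tag{1}$$

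which they used both for sampling and for optimization. Didier et al. [2] described its error at large $t$ and for large symmetric random rate matrices. Monti et al. [3] have since computed the exact gradient at the same order of cost. All of this work regards (1) as a substitute for the exact derivative.

In Hamiltonian Monte Carlo, a Metropolis step removes the bias caused by an inexact gradient [4]. An optimizer has no such protection. We therefore ask: **does a gradient built from (1) lead to the true rate matrix?**

The answer depends on how the branches are weighted. Theorem 1 shows that every weighting gives an unbiased estimating equation, and that unit weights on the terminal branches give an entropy identity. Theorem 2 deduces that this tip gradient, averaged over the coalescent, always points toward the truth. Theorem 3 shows that any positive weight on internal branches destroys the property, and that the exact gradient lacks it too. For a single branch, Theorem 4 finds all admissible weights, and the weight $t$ in (1) is never one of them. Theorem 5 and Corollary 6 treat one character on one large birth–death tree.

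The entropy computation behind Theorem 1 is due to Yau [5]; see [6, Chapter 6] for jump processes. Our observations are that its upper bound is the mean of a statistic already computed in (1), and that births and deaths of lineages enter the inequality with a favorable sign. Generators have long been used to construct estimating equations [7], including for processes observed at Poisson times [8]. Replacing a nonconcave likelihood by a well-directed vector field is also a known strategy for generalized linear models [9].

For one character on one tree, the closest result we know is consistency of maximum likelihood in the symmetric two-state model [10]. With many independent characters, transition matrices can be recovered from triples of tips [11, 12], and likelihood ascent over branch lengths has local guarantees in a two-state model [13]. We know of no earlier global convergence result for a gradient-type method that fits a general rate matrix to a single character.

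## 1. Rigorous Results

Proofs are collected in the appendices. We first fix notation.

Let $\mathcal R_+(d)$ be the set of $d\times d$ rate matrices with positive off-diagonal entries. A *box* is a subset of the form $\{a\le q_{ij}\le b \text{ for all } i\ne j\}$ with $0<a<b$. We write $\langle\mathbf A,\mathbf B\rangle=\sum_{i\ne j}A_{ij}B_{ij}$, with associated norm $\|\cdot\|$, and we set $\psi(u)=u-1-\log u\ge0$.

Trees are known, rooted and binary, and may begin with a stem. The branch above node $v$ has length $t_v>0$. The root law is either a fixed probability vector or the stationary law of the rate matrix in use. The states $Y$ of the $N$ tips are generated by $\mathbf Q^*\in\mathcal R_+(d)$, and $\mathbb E$ always refers to this true model.

For a candidate $\mathbf Q$, let $\mathbf p_v(i)$ be the probability of the tip states below $v$, given state $i$ at $v$. Let $\mathbf q_v(i)$ be the joint probability of state $i$ at $v$ and the remaining tip states. The likelihood is $L(y)=\mathbf q_v^{\top}\mathbf p_v$. Writing $L^*$ for the true likelihood, put

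$$h=L^*/L,\qquad K=\sum_y L^*(y)\log h(y).$$

For each non-root node define

$$[\mathbf G_v(\mathbf Q)]_{ij}=\frac{\mathbf q_v(i)\,\big(\mathbf p_v(j)-\mathbf p_v(i)\big)}{L(Y)}. \tag{2}$$

Thus $\langle\mathbf G_v,\mathbf J\rangle=\mathbf q_v^\top\mathbf J\mathbf p_v/L(Y)$ whenever $\mathbf J$ has zero row sums. Applying (1) on every branch gives the approximate log-likelihood gradient $\sum_v t_v\mathbf G_v$ of [1, 2]. The *tip gradient* is

$$\mathbf G^{\rm tip}=\sum_{v\text{ a tip}}\mathbf G_v .$$

It uses a subset of the same terms, so it costs no more to compute.

**Definition 1.** A continuous matrix-valued field $\mathbf g$ on $\mathcal R_+(d)$ *points at* $\mathbf Q^*$ if $\langle\mathbf g(\mathbf Q),\mathbf Q^*-\mathbf Q\rangle>0$ for every $\mathbf Q\ne\mathbf Q^*$.

Ascent along $\mathbf g$ in the log-rates is the flow

$$\frac{d}{d\tau}\log q_{ij}=q_{ij}\,g_{ij}(\mathbf Q). \tag{3}$$

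As in the usual analysis of mirror descent, consider $V(\mathbf Q)=\sum_{i\ne j}\psi(q^*_{ij}/q_{ij})$. Along (3),

$$\frac{dV}{d\tau}=-\langle\mathbf g(\mathbf Q),\mathbf Q^*-\mathbf Q\rangle. \tag{4}$$

The sublevel sets of $V$ are compact in $\mathcal R_+(d)$. Hence, if $\mathbf g$ points at $\mathbf Q^*$, every solution of (3) converges to $\mathbf Q^*$.

### An entropy identity for the first-order approximation

For a given tree, set

$$\Gamma=\mathbb E\,\langle\mathbf G^{\rm tip}(\mathbf Q),\,\mathbf Q^*-\mathbf Q\rangle .$$

Let $\mathcal A$ and $\mathcal A^*$ be the generators, on $\{1,\dots,d\}^N$, of $N$ independent chains with rate matrices $\mathbf Q$ and $\mathbf Q^*$ respectively.

**Theorem 1.** *Let $\mathbf Q,\mathbf Q^*\in\mathcal R_+(d)$.*

*(i) On any tree, $\mathbb E\,\mathbf G_v(\mathbf Q^*)=\mathbf 0$ for every non-root node $v$.*

*(ii) On any tree, let $K'$ be the derivative of $K$ when all terminal branches are lengthened at unit speed. Then*

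$$\Gamma=K'+D,\qquad D=\sum_{y\ne z}L^*(y)\,\mathcal A^*(y,z)\,\psi\!\left(\frac{h(z)}{h(y)}\right)\ge0. \tag{5}$$

*(iii) Let a population start from one individual and undergo any fixed finite sequence of births and deaths. Let $K(t)$ and $\Gamma(t)$ refer to the tree of all individuals alive at time $t$, with both equal to zero after extinction. Then, for $0\le S<T$,*

$$\int_S^T\Gamma(t)\,dt\;\ge\;K(T)-K(S). \tag{6}$$

The derivative $K'$ can be negative on an individual tree. The next results show that natural distributions on trees average it to something positive.

### Global direction under the coalescent

In Kingman's coalescent [14], the $N$ tips are contemporaneous and each pair of lineages merges at rate one, backward in time. Let $\mathcal K_N$ be the mean of $K$ over this tree.

**Theorem 2.** *Let $d\ge2$ and $N\ge3$. Draw the tree from Kingman's coalescent and use the stationary root law. For all distinct $\mathbf Q,\mathbf Q^*\in\mathcal R_+(d)$, averaging over tree and tip states gives*

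$$\big\langle\mathbb E\,\mathbf G^{\rm tip}(\mathbf Q),\,\mathbf Q^*-\mathbf Q\big\rangle\;\ge\;\binom N2\big(\mathcal K_N-\mathcal K_{N-1}\big)\;>\;0. \tag{7}$$

*Thus $\mathbf Q^*$ is the only zero of $\mathbb E\,\mathbf G^{\rm tip}$, and the flow (3) for this field converges to it from every start.*

No reversibility, short-branch condition or closeness to $\mathbf Q^*$ is needed. Discarding the internal branches, however, is necessary.

**Theorem 3.** *In the setting of Theorem 2, take $d=3$. Let $w_v\ge0$ be weights depending on the tree, with $\mathbb E\sum_v w_v<\infty$. Suppose that, with positive probability, some internal branch has positive weight. Then there are $\mathbf Q,\mathbf Q^*\in\mathcal R_+(3)$ such that*

$$\Big\langle\mathbb E\sum_v w_v\mathbf G_v(\mathbf Q),\,\mathbf Q^*-\mathbf Q\Big\rangle<0
\qquad\text{and}\qquad
\nabla_{\mathbf Q^*-\mathbf Q}\,\mathbb E\log L(Y)<0 .$$

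**Remark 1.** The first inequality covers the usual weights $w_v=t_v$. The second concerns the exact gradient. It shows that $\mathbf Q$ is a false local maximum of the expected log-likelihood on the segment joining $\mathbf Q^*$ to $\mathbf Q$.

### The admissible weights on a single branch

We next take the design of the simulations in [2], but with a random lag. A starting state $x$ is drawn from a positive probability vector $\mu$, and an independent lag $t$ from a law $\nu$ on $(0,\infty)$. We observe $x$, $t$ and the final state $Y$. For a weight $w\ge0$ with $0<\int w\,d\nu<\infty$, define $\mathbf g^w$ by

$$\langle\mathbf g^w(\mathbf Q),\mathbf J\rangle=\mathbb E\left[w(t)\,\frac{(e^{t\mathbf Q}\mathbf J)_{xY}}{(e^{t\mathbf Q})_{xY}}\right]$$

for all $\mathbf J$ with zero row sums.

**Theorem 4.**

*(i) The field $\mathbf g^w$ points at $\mathbf Q^*$ for all $d$, $\mu$ and $\mathbf Q^*\in\mathcal R_+(d)$ if and only if the measure $w\,d\nu$ has a non-increasing density on $(0,\infty)$.*

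*(ii) Let $\nu$ be standard exponential, $\mu$ uniform, $d\ge200$, and $\mathbf Q^*\in\mathcal R_+(d)$ circulant. For $w(t)=t$, the flow (3) has a solution along which some rates tend to infinity. The same curve solves (3) for the exact gradient of the expected log-likelihood. For $w=1$, every solution converges to $\mathbf Q^*$.*

**Remark 2.** The weight $w(t)=t$ fails the criterion in (i) for every lag law with finite mean. Indeed, if $t\,\nu(dt)$ had a nonzero non-increasing density, then $\nu$ would have infinite mass near zero. The weight $w=1$ satisfies the criterion whenever the lag density is non-increasing, and the method does not need to know that density.

## 2. Application: One Character on One Tree

The preceding results concern mean gradients. A phylogeographic study has only one tree and one character, so the averaging must come from the tree itself.

Start from one individual. Let each lineage split at rate $\beta$ and die at rate $\delta$, independently of its state, where $r=\beta-\delta>0$ and $\delta\ge0$. At time $T$, observe the states and the tree of all $N_T$ living lineages. Write $\mathbf G_T$ for their tip gradient.

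**Theorem 5.** *Fix $d\ge2$ and $\mathbf Q^*\in\mathcal R_+(d)$. There is a continuous field $\mathbf g$ on $\mathcal R_+(d)$ with the following properties on every box $\Theta$ containing $\mathbf Q^*$. First, conditionally on $N_T>0$,*

$$\varepsilon_T:=\sup_{\mathbf Q\in\Theta}\Big\|\frac{\mathbf G_T(\mathbf Q)}{N_T}-\mathbf g(\mathbf Q)\Big\|\longrightarrow0\quad\text{in probability as }T\to\infty. \tag{8}$$

*Second, for some $c>0$ and all $\mathbf Q\in\Theta$,*

$$\langle\mathbf g(\mathbf Q),\mathbf Q^*-\mathbf Q\rangle\ge c\,\|\mathbf Q-\mathbf Q^*\|^2. \tag{9}$$

In particular, every zero of $\mathbf G_T$ in $\Theta$ lies within $\varepsilon_T/c$ of $\mathbf Q^*$. If $\mathbf Q^*$ is interior to $\Theta$, such a zero exists with conditional probability tending to one, by Brouwer's theorem on a small ball about $\mathbf Q^*$. The theorem also controls the iteration

$$\log q^{(k+1)}_{ij}=\log q^{(k)}_{ij}+\frac{\gamma}{N_T}\,q^{(k)}_{ij}\,[\mathbf G_T(\mathbf Q^{(k)})]_{ij}. \tag{10}$$

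**Corollary 6.** *In the setting of Theorem 5, for every $R>0$ there are a box $\Theta$ and constants $c,C,\gamma_0>0$ with the following property. If $\varepsilon_T\le\gamma_0$, $0<\gamma\le\gamma_0$ and $V(\mathbf Q^{(0)})\le R$, then for all $k$,*

$$V(\mathbf Q^{(k)})\le(1-c\gamma)^kR+C(\gamma+\varepsilon_T^2).$$

*Hence, from any fixed start and conditionally on $N_T>0$, the iterate $\mathbf Q^{(k)}$ converges in probability to $\mathbf Q^*$ as $T\to\infty$, provided $\gamma\to0$ and $k\gamma\to\infty$.*

**Remark 3.** No relation is imposed between the growth rate of the tree and the mixing rate of the chain. The result includes slowly mixing characters whose tips retain information about the root. The constants may depend on $d$, $\beta$, $\delta$, $\mathbf Q^*$ and the box.

## Discussion

The matrix $e^{t\mathbf Q}\mathbf J$ describes a perturbation made at the end of a branch. On a terminal branch, that is where the state is observed, and there the perturbation $\mathbf Q^*-\mathbf Q$ bounds the growth of relative entropy. The exact derivative spreads the perturbation over unobserved history, where no such sign is available. A more accurate derivative can therefore have worse global behavior.

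The results have several limits. Theorems 2 and 5 require contemporaneous tips, so they do not cover the serially sampled SARS-CoV-2 data of [2]. We prove no rate for $\varepsilon_T$ and make no claim of statistical efficiency. For the exact gradient and the usual weights, we prove a wrong direction on coalescent trees, but divergence of the unrestricted flow only for a single branch and only from certain starting points. Finally, we report no numerical experiments.

## A. Proof of Theorem 1

Throughout the appendices, $c$ and $C$ denote positive constants that may change from line to line. Uniformly over $\mathbf Q$ in a box,

$$c\min(t,1)\le\mathbf P_t(x,y)\le C\min(t,1)\quad(x\ne y),\qquad \mathbf P_t(x,x)\ge c. \tag{11}$$

For $t\le1$, the lower bounds come from paths with at most one jump, and the upper bound from the probability of any jump. For $t\ge1$, each row of $\mathbf P_t$ is a mixture of rows of $\mathbf P_1$. The stationary law is such a mixture too.

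Comparing the two models branch by branch gives, for $\mathbf Q,\mathbf Q^*$ in a box and all branch lengths,

$$C^{-N}\le h\le C^N. \tag{12}$$

The upper bound does not need a lower bound on the rates of $\mathbf Q^*$. Given the tree, we have

$$\mathbb E[\mathbf G_v]_{ij}=\sum_y h(y)\,\mathbf q_v(i)\big(\mathbf p_v(j)-\mathbf p_v(i)\big). \tag{13}$$

Since $\sum_y\mathbf q_v(i)\mathbf p_v(j)\le1$, this is at most $C^N$ in absolute value. By dominated convergence, the weighted mean fields in Section 1 are finite and continuous.

For (i), put $h=1$ in (13) and sum first over the tips below $v$. Each $\mathbf p_v(j)$ sums to one, and $\mathbf q_v$ does not depend on those tips. The result is zero.

For (ii), regard $L,L^*$ as row vectors and $h$ as a column vector. At a tip, $\mathbf p_v$ is the indicator of $y_v$, and $\mathbf q_v(i)$ is the likelihood of $y$ with $y_v$ replaced by $i$. Therefore

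$$\langle\mathbf G^{\rm tip},\mathbf Q^*-\mathbf Q\rangle=\frac{[L(\mathcal A^*-\mathcal A)](Y)}{L(Y)},
\qquad\text{so}\qquad \Gamma=L\mathcal A^*h-L\mathcal Ah .$$

When the terminal branches grow, $L'=L\mathcal A$ and $(L^*)'=L^*\mathcal A^*$. Hence $K'=L^*\mathcal A^*\log h-L\mathcal Ah$. Subtracting, and using $L=L^*/h$, gives

$$\Gamma-K'=\sum_{y\ne z}L^*(y)\mathcal A^*(y,z)\left[\frac{h(z)}{h(y)}-1-\log\frac{h(z)}{h(y)}\right]=D.$$

For (iii), part (ii) gives $\Gamma\ge K'$ between events. The function $K$ is continuous up to the ends of each such interval. Indeed, by (12), a term $L^*\log h$ tends to zero whenever $L$ does. A birth duplicates one coordinate of the configuration, which is an injective map and leaves relative entropy unchanged. A death deletes a coordinate, which cannot increase relative entropy. Summing over the intervals proves (6). ∎

## B. Proof of Theorem 2

Put $\lambda=\binom N2$. The time from the tips back to the first merger is exponential with rate $\lambda$ and independent of the rest of the tree. Fix the rest, and write $K(t)$ and $\Gamma(t)$ for the values when this time equals $t$. Both are bounded, by (12) and (13). Fubini's theorem and (5) give

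$$\int_0^\infty\lambda e^{-\lambda t}\Gamma(t)\,dt
=\int_0^\infty\lambda^2e^{-\lambda s}\int_0^s\Gamma(t)\,dt\,ds
\ge\lambda\int_0^\infty\lambda e^{-\lambda s}\big(K(s)-K(0)\big)\,ds .$$

At $t=0$ two tips coincide, and the remaining tree is a coalescent with $N-1$ tips. Thus $K(0)$ has mean $\mathcal K_{N-1}$. Averaging proves the first inequality in (7).

Deleting tip $N$ also yields a coalescent with $N-1$ tips. Because the root law is stationary, the remaining states follow the model on that smaller tree, under both $\mathbf Q$ and $\mathbf Q^*$. By the chain rule, $\mathcal K_N-\mathcal K_{N-1}$ is therefore the mean relative entropy between the two conditional laws of $Y_N$ given the other tips.

It remains to show that these laws differ with positive probability. Choose $i\ne j$ with $q_{ij}\ne q^*_{ij}$. Since $N\ge3$, we may fix a tree in which the parent of tip $N$ is not the root. Scale its branch lengths by $\eta$. The only history with at most one jump that puts tip $N$ in state $j$ and all other tips in state $i$ has that jump on the terminal branch of $N$. So, under $\mathbf Q$,

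$$\Pr(Y_N=j\mid Y_1=\dots=Y_{N-1}=i)=\eta\,t_N\,q_{ij}+O(\eta^2),$$

and likewise under $\mathbf Q^*$. The two laws differ for small $\eta$. By continuity they differ on an open set of trees, which has positive probability. This proves (7). The final assertions follow from Theorem 1(i) and (4). ∎

## C. Proof of Theorem 3

Take

$$\mathbf Q=\begin{pmatrix}-2&1&1\\2&-3&1\\1&1&-2\end{pmatrix},\qquad
\mathbf Q^*=\begin{pmatrix}-2\epsilon&\epsilon&\epsilon\\1&-1-M&M\\1&1&-2\end{pmatrix}.$$

Let $\pi$ be the stationary law of $\mathbf Q$. For $\mathbf J$ with zero row sums, its derivative is $\int_0^\infty\pi\mathbf Je^{s\mathbf Q}ds$. The exact derivative of the likelihood is thus

$$\nabla_{\mathbf J}L=\int_{\rm tree}\mathbf q_z^\top\mathbf J\,\mathbf p_z\,dz+\int_0^\infty\pi\mathbf Je^{s\mathbf Q}\mathbf p_{\rm root}\,ds, \tag{14}$$

where $z$ runs over the points of all branches.

Fix $M$ and let $\epsilon\to0$. The true stationary law concentrates on state 1, so $L^*$ concentrates on the pattern $y^1=(1,\dots,1)$. The upper bound in (12) is uniform in $\epsilon\le1$, and $\sum_y|\nabla_{\mathbf J}L(y)|\le C(1+\sum_vt_v)$. These bounds justify both differentiation under the expectation and passage to the limit. The two quantities in the theorem therefore converge to their tree averages at $Y=y^1$ and $\epsilon=0$.

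These limits are affine in $M$. Their slopes are obtained from the direction $\mathbf J$ that increases $q_{23}$, for which

$$\mathbf q^\top\mathbf J\mathbf p=\mathbf q(2)\big(\mathbf p(3)-\mathbf p(2)\big).$$

We show that both slopes are negative. Under $\dot{\mathbf p}=\mathbf Q\mathbf p$, the differences $\xi_1=\mathbf p(1)-\mathbf p(2)$ and $\xi_2=\mathbf p(2)-\mathbf p(3)$ obey

$$\dot\xi_1=-4\xi_1,\qquad\dot\xi_2=\xi_1-3\xi_2 .$$

Starting from the tip vector $(1,0,0)^\top$, we get $\mathbf p(1)>\mathbf p(2)>\mathbf p(3)>0$ after any positive time. This ordering is preserved by $e^{s\mathbf Q}$ and by entrywise products.

Hence $\mathbf q^\top\mathbf J\mathbf p$ vanishes at the tips and is negative at every other point of the tree. The last integrand in (14) is negative as well. Both slopes are therefore negative. Choose $M$ large and then $\epsilon$ small. ∎

## D. Proof of Theorem 4

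Write $m=w\,d\nu$. For a given starting state, let $K(t)$, $D(t)$ and $\Gamma(t)$ refer to a branch of length $t$. Then $\langle\mathbf g^w,\mathbf Q^*-\mathbf Q\rangle$ is the $\mu$-average of $\int\Gamma\,dm$.

**Sufficiency in (i).** A non-increasing integrable density equals $\sigma((t,\infty))$ almost everywhere, for a nonzero measure $\sigma$ on $(0,\infty)$. Since $K(0)=0$, (5) gives

$$\int\Gamma\,dm=\int\Big(K(s)+\int_0^sD(t)\,dt\Big)\sigma(ds)\ge0 .$$

If $\mathbf Q\ne\mathbf Q^*$, then some row of $e^{t\mathbf Q}$ differs from that of $e^{t\mathbf Q^*}$ for all small $t>0$. For that starting state $h$ is not constant, so $D(t)>0$. The inequality is then strict.

**Necessity in (i).** Suppose that $m$ has no non-increasing density. Then its distributional derivative is not nonpositive. So there is a smooth $\varphi\ge0$, compactly supported in $(0,\infty)$, with $\int\varphi'\,dm<0$.

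Given an integer $n$, put $\varphi_k=\varphi(k/n)$ and choose $M$ with $M/n$ beyond the support of $\varphi$. Use the states $(k,\ell)$ with $0\le k\le M$ and $\ell\in\{0,1\}$, and start at $(0,0)$. For now we allow zero rates. In both chains, $k$ increases by one at rate $n$ until it reaches $M$. Under $\mathbf Q^*$ the label $\ell$ never changes. Under $\mathbf Q$ it is redrawn on arrival at level $k$, and equals $0$ with probability $e^{-\varphi_k}$.

Let $b_k(t)$ be the common law of the level. Then $L^*(k,0)=b_k$ and $L(k,0)=b_ke^{-\varphi_k}$. Thus $h(k,0)=e^{\varphi_k}$, and we set $h(k,1)=0$ since $L^*(k,1)=0$. We have $L\mathbf Qh=\sum_kb_k'=0$, so

$$\Gamma(t)=L\mathbf Q^*h=\mathbb E\Big[n\big(e^{\varphi_{Z+1}-\varphi_Z}-1\big)\Big],\qquad Z\sim\text{Poisson}(nt).$$

This is bounded uniformly in $n$ and $t$, and it converges to $\varphi'(t)$ as $n\to\infty$. Fix $n$ with $\int\Gamma\,dm<0$.

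We now make the rates positive. First add $\epsilon\le1$ to every off-diagonal entry of $\mathbf Q$. This adds jumps to a uniform state at rate $d\epsilon$, so the new likelihood satisfies

$$L_\epsilon(y)\ge e^{-d\epsilon t}L(y)\qquad\text{and}\qquad L_\epsilon(y)\ge\epsilon\int_0^te^{-(d\epsilon+|q_{yy}|)s}\,ds .$$

The first bound controls $L^*/L_\epsilon$ for $t\le1/\epsilon$. For $t>1/\epsilon$, the second gives $L_\epsilon(M,0)\ge c$, and it gives $L_\epsilon(k,0)\ge c\epsilon\ge c/t$ for $k<M$, where $b_k(t)\le C/t$. So $L^*/L_\epsilon$ is bounded uniformly in $t$ and $\epsilon$. By dominated convergence, the integral stays negative for small $\epsilon$.

Next add a small constant to the rates of $\mathbf Q^*$, using the upper bound in (12) for domination. Finally, take $\mu$ positive and close to the point mass at $(0,0)$. For this pair, $\langle\mathbf g^w,\mathbf Q^*-\mathbf Q\rangle<0$.

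**Proof of (ii).** The assertion for $w=1$ follows from (i).

Identify the states with $\mathbb Z/d\mathbb Z$, and let $\mathbf Q$ be circulant, with rate $q_k$ for the step $+k$. By symmetry, both $\mathbf g^w$ for $w(t)=t$ and the exact mean gradient are circulant. They are therefore determined by their pairings with circulant directions. Those directions commute with $\mathbf Q$, which makes (1) exact. So the two flows coincide on circulant matrices and are tangent to that set.

Put $\kappa=q_1$ and $u_k=q_k/\kappa$, and suppose that all $u_k\le1$. Let $a_s$ be the law at time $s$ of the walk from $0$ with rates $u_k$. Substituting $s=\kappa t$ gives

$$d\,\kappa\,\frac{d\log q_k}{d\tau}=\int_0^\infty e^{-s/\kappa}\sum_y\big(e^{s\mathbf Q^*/\kappa}\big)_{0y}\,\chi_k(s,y)\,ds,
\qquad \chi_k(s,y)=su_k\Big(\frac{a_s(y-k)}{a_s(y)}-1\Big). \tag{15}$$

We claim that $|\chi_k(s,y)|\le Ce^{-cs}$ uniformly in $u$. Let $a^0_s$ be the law of the walk with only the step $+1$, at rate one. Since $a_s$ is a mixture of translates of $a_s^0$, it is bounded below for $s\ge1$ and approaches $1/d$ exponentially fast. This proves the claim for $s\ge1$.

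For $s\le1$, the quantity $su_ka_s(y-k)/a_s(y)$ is the mean number of steps $+k$ given the endpoint $y$. The step counts are independent Poisson variables with means at most one, and the endpoint depends only on their residues modulo $d$. Given its residue, such a variable has mean at most $d+\sum_{j\ge1}jd/(jd)!\le d+e$. This completes the proof of the claim.

Now let $\kappa\to\infty$ and $u_k\to0$ for all $k\ge2$. By dominated convergence, the right side of (15) tends to zero for $k\ge2$. For $k=1$, with $x_s=d\,a^0_s(0)$, it tends to

$$I=\int_0^\infty s\,\partial_s\log x_s\,ds=-\int_0^\infty\log x_s\,ds=\int_0^\infty\psi(x_s)\,ds-\frac{d-1}2 .$$

Here we used $\int_0^\infty(x_s-1)\,ds=\sum_{j=1}^{d-1}(1-e^{2\pi\mathrm ij/d})^{-1}=(d-1)/2$.

For $s\le d/8$ we have $a^0_s(0)\le e^{-s}+s^d/d!\le2e^{-s}$, and so $\psi(x_s)\ge s-1-\log(2d)$. Therefore

$$I\ge\frac{d^2}{128}-\frac d8\big(1+\log(2d)\big)-\frac{d-1}2>0\qquad\text{for }d\ge200 .$$

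Consequently there is a region $\{\kappa\ge\kappa_0,\ u_k\le u_0\text{ for }k\ge2\}$ on which (15) lies in $[I/2,2I]$ for $k=1$ and in $[-I/4,I/4]$ for $k\ge2$. In this region $\kappa$ increases and every $u_k$ with $k\ge2$ decreases, so the region is forward invariant. The log-rates have bounded speed, so solutions exist for all time. Since $d\kappa/d\tau\ge I/(2d)$, we conclude that $\kappa\to\infty$. ∎

## E. Proofs of Theorem 5 and Corollary 6

Fix a box $\Theta$ containing $\mathbf Q^*$, with lower rate bound $a$. An *$s$-family* consists of an individual alive at time $T-s$, called its founder, and its descendants up to time $T$.

For a tip $v$, let $f_v$ be the conditional law of $Y_v$ under $\mathbf Q$, given all other tips. Then (2) reads

$$[\mathbf G_v]_{ij}=\frac{f_v(i)}{f_v(Y_v)}\big(\mathbf 1\{Y_v=j\}-\mathbf 1\{Y_v=i\}\big). \tag{16}$$

Let $f_v^{s,x}$ be the conditional law of $Y_v$ given the other tips of its $s$-family and given that the founder has state $x$. By the Markov property, $f_v$ is a mixture over $x$ of the laws $f_v^{s,x}$. The same holds for $f_v^{s',x'}$ whenever $s'\ge s$. For $T\ge1$, define

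$$Z_v=\sup_{\mathbf Q\in\Theta}\ \max_x\ \frac1{f_v^{1,x}(Y_v)} .$$

The proof uses three lemmas, which are stated and proved after it.

**Proof of Theorem 5.** For $1\le s\le T$, define $\mathbf G_v^{(s)}$ by putting $f_v^{s,1}$ in place of $f_v$ in (16). Let $\mathbf G_T^{(s)}$ be the sum of these matrices over the tips.

Both $f_v(Y_v)$ and $f_v^{s,1}(Y_v)$ are at least $1/Z_v$. By Lemma 2, each entry of $\mathbf G_v-\mathbf G_v^{(s)}$ is therefore at most

$$2\min\big(Z_v,\ Z_v^2e^{-2as}\big)\le2Z_v^{3/2}e^{-as}$$

in absolute value. Lemma 1 now gives

$$e^{-rT}\,\mathbb E\sup_\Theta\big\|\mathbf G_T-\mathbf G_T^{(s)}\big\|\le Ce^{-as}. \tag{17}$$

The numbers $N_t(x)$ of lineages in each state form an irreducible supercritical multitype Markov branching process. It has bounded offspring numbers and mean semigroup $e^{rt}e^{t\mathbf Q^*}$. The limit theorem for such processes [15] states that

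$$e^{-rt}N_t(x)\to W\pi^*_x\quad\text{almost surely},$$

where $\pi^*$ is the stationary law of $\mathbf Q^*$ and $W>0$ almost surely on survival. The mean semigroup also gives $e^{-rt}\,\mathbb EN_t(x)\to\pi^*_x$.

Fix $s$. Given the history up to time $T-s$, the function $\mathbf G_T^{(s)}$ is a sum of independent contributions, one from each $s$-family. Each contribution is continuous on $\Theta$ and has integrable supremum norm, by Lemma 1. Its law depends only on the founder's state $x$; call its mean $\mathbf F_x$. Applying the uniform law of large numbers to each founder state gives, uniformly on $\Theta$,

$$e^{-rT}\mathbf G_T^{(s)}\to W\mathbf g^{(s)}\ \text{ in probability},\qquad
e^{-rT}\,\mathbb E\,\mathbf G_T^{(s)}\to\mathbf g^{(s)},$$

where $\mathbf g^{(s)}=e^{-rs}\sum_x\pi_x^*\mathbf F_x$.

By (17), the functions $\mathbf g^{(s)}$ converge uniformly to a continuous limit $\mathbf g$ as $s\to\infty$. The same bound then yields, uniformly on $\Theta$,

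$$e^{-rT}\mathbf G_T\to W\mathbf g\ \text{ in probability},\qquad e^{-rT}\,\mathbb E\,\mathbf G_T\to\mathbf g. \tag{18}$$

The second limit shows that $\mathbf g$ does not depend on the box. Dividing the first by $e^{-rT}N_T\to W$ proves (8), because the events $\{N_T>0\}$ decrease to survival, which has positive probability.

For (9), apply (6) with $S=1$ conditionally on the genealogy, and then average. Lemma 1 supplies the integrability. By Lemma 3,

$$\int_1^T\langle\mathbb E\,\mathbf G_t(\mathbf Q),\mathbf Q^*-\mathbf Q\rangle\,dt\;\ge\; c\,e^{rT}\|\mathbf Q-\mathbf Q^*\|^2-\mathbb EK(1).$$

Here $\mathbb EK(1)\le C\,\mathbb EN_1<\infty$ by (12). Multiply by $e^{-rT}$ and let $T\to\infty$. By (18), the left side tends to $\langle\mathbf g(\mathbf Q),\mathbf Q^*-\mathbf Q\rangle/r$. ∎

The first lemma controls the large terms that very short terminal branches can produce.

**Lemma 1.** *For any root law and $T\ge1$, we have $\mathbb E\sum_vZ_v^{3/2}\le Ce^{rT}$.*

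*Proof.* Let $0<\epsilon\le1$. Call an $\epsilon$-family *quiet* if it has no birth, or if it has exactly one birth and no change of state. We claim that a tip $v$ in a quiet family satisfies $f_v^{\epsilon,x}(Y_v)\ge c\epsilon$ for all $x$ and all $\mathbf Q\in\Theta$.

If $v$ is the only survivor, this is (11). Otherwise there are two survivors, both in the same state $j$, which split at some time $T-t$. If $t\ge\epsilon/2$, then $f_v^{\epsilon,x}$ is a mixture of rows of $\mathbf P_t$, and (11) applies again. If $t<\epsilon/2$, we bound the conditional probability below by the joint probability:

$$f_v^{\epsilon,x}(j)\ge\mathbf P_{\epsilon-t}(x,j)\,\mathbf P_t(j,j)^2\ge c\epsilon .$$

This proves the claim. By the mixture property, $Z_v\le1/(c\epsilon)$ in a quiet family.

The number $B$ of births in a family satisfies $\Pr(B\ge k)\le(1-e^{-\beta\epsilon})^k$, by comparison with a pure birth process. Hence $\mathbb E[(B+1)\mathbf 1\{B\ge2\}]\le C\epsilon^2$. The probability of exactly one birth together with a change of state is also at most $C\epsilon^2$. The expected number of families is at most $e^{rT}$, so

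$$\mathbb E\,\#\{v:Z_v>1/(c\epsilon)\}\le Ce^{rT}\epsilon^2 .$$

Integrating this tail bound, and using $\mathbb EN_T=e^{rT}$, proves the lemma. ∎

The second lemma is a version of a standard filter stability estimate; compare [16].

**Lemma 2.** *For $\mathbf Q\in\Theta$ and all states $x,x',i$, we have $|f_v^{s,x}(i)-f_v^{s,x'}(i)|\le e^{-2as}$.*

*Proof.* Consider the point at time $t$ on the lineage of $v$. Let $\phi_t(i)>0$ be the probability of the observed tips below that point, other than $v$, given state $i$ there.

Conditionally on the other tips of the family, the state along this lineage is a time-inhomogeneous Markov chain with rates $q_{ij}\phi_t(j)/\phi_t(i)$. These rates do not depend on the founder's state. Two independent copies in states $i\ne j$ meet at rate at least

$$q_{ij}\frac{\phi_t(j)}{\phi_t(i)}+q_{ji}\frac{\phi_t(i)}{\phi_t(j)}\ge2a .$$

Start the copies from $x$ and $x'$, and keep them together after they meet. They differ at time $T$ with probability at most $e^{-2as}$. ∎

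The third lemma shows that relative entropy grows in proportion to the expected number of tips.

**Lemma 3.** *For $T\ge2$ and $\mathbf Q\in\Theta$, we have $\mathbb EK(T)\ge c\,e^{rT}\|\mathbf Q-\mathbf Q^*\|^2$.*

*Proof.* Let $0<\eta\le1/3$. Consider a tree with three contemporaneous tips, whose two splits occur $t_1\in[\eta,2\eta]$ and $t_2\in[2\eta,3\eta]$ time units before the present. Give its root the law $\rho$ under $\mathbf Q$ and the law $\rho^*$ under $\mathbf Q^*$. Assume that $\rho^*$ is a mixture of rows of $e^{\mathbf Q^*}$, so that $\min_i\rho_i^*\ge c$.

Let $H$ be the $\ell^1$ distance between the two laws of the tips, and put $\Delta=\max_{i\ne j}|q_{ij}-q^*_{ij}|$. In the next three displays, the constants do not depend on $\eta$. The one-tip marginals are $\rho e^{t_2\mathbf Q}$ and $\rho^*e^{t_2\mathbf Q^*}$. Multiplying their difference by $e^{-t_2\mathbf Q}$ gives

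$$\|\rho-\rho^*\|_1\le C(H+\eta\Delta).$$

Choose $i\ne j$ attaining $\Delta$. The probability that the two sister tips have states $(j,i)$ and the third tip has state $i$ is

$$\sum_{x,y}\rho_x\,\mathbf P_{t_2}(x,i)\,\mathbf P_{t_2-t_1}(x,y)\,\mathbf P_{t_1}(y,i)\,\mathbf P_{t_1}(y,j)=t_1\rho_iq_{ij}+E .$$

The remainder $E$ is smooth in all its arguments. For every $(\rho,\mathbf Q)$, its Taylor expansion in $(t_1,t_2)$ at the origin has no constant or linear term. Its Lipschitz constant in $(\rho,\mathbf Q)$ is therefore at most $C\eta^2$. Comparing the two models gives

$$H\ge c\eta\Delta-C\eta\|\rho-\rho^*\|_1-C\eta^2\Delta\ge c\eta\Delta-C\eta H-C\eta^2\Delta .$$

Now fix $\eta$ small. Then $H\ge c\Delta$. By Pinsker's inequality, the relative entropy between the two laws is at least $c\|\mathbf Q-\mathbf Q^*\|^2$, uniformly in $\rho$.

Call a $2$-family *good* if it has no deaths and exactly two births, at times $T-t_2$ and $T-t_1$ with $t_1,t_2$ as above. Each family is good with a fixed positive probability, so the expected number of good families is at least $c\,e^{rT}$.

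Given the genealogy, reveal the tips outside the good families first, and then reveal the good families one at a time. Conditionally on the tips already revealed, the next family has a three-tip law of the form just considered. Its stem has length at least one, so the assumption on $\rho^*$ holds. By the chain rule for relative entropy, each good family contributes at least $c\|\mathbf Q-\mathbf Q^*\|^2$ to $K(T)$, and the other tips contribute a nonnegative amount. Taking expectations proves the lemma. ∎

**Proof of Corollary 6.** Choose $\Theta$ to contain every matrix whose log-rates are within distance one of those of a matrix in $\{V\le R\}$. Suppose that $V(\mathbf Q^{(k)})\le R$ and $\varepsilon_T\le1$. The step (10) has length at most $C\gamma$ in the log-rates, so it stays in $\Theta$ for small $\gamma$.

Put $\Delta_k=\|\mathbf Q^{(k)}-\mathbf Q^*\|$. Taylor's theorem in the log-rates, together with (4), (8) and (9), gives

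$$V(\mathbf Q^{(k+1)})\le V(\mathbf Q^{(k)})-\gamma\big(c\Delta_k^2-\varepsilon_T\Delta_k\big)+C\gamma^2 .$$

On $\Theta$ we have $V(\mathbf Q)\le C\|\mathbf Q-\mathbf Q^*\|^2$. Young's inequality then yields

$$V(\mathbf Q^{(k+1)})\le(1-c\gamma)V(\mathbf Q^{(k)})+C\gamma(\gamma+\varepsilon_T^2).$$

For $\gamma_0$ small enough, the right side is at most $R$. The estimate therefore holds for every $k$ by induction, and iterating it proves the corollary. ∎
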